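# Generating Reusable Public Data with Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A public dataset helps private query release when it can be reweighted to match the private data. We ask whether such a dataset can itself be produced under differential privacy. We call a support *reusable* if, for every subpopulation holding at least a $1/K$ fraction of the data, some reweighting of the support matches that subpopulation on a query class $\mathcal Q$ to within $\alpha$. We give an $\varepsilon$-differentially private algorithm that generates a small reusable support in $\{0,1\}^d$ from $O(Kd\log|\mathcal Q|/(\varepsilon\alpha^2))$ records. Under concentrated differential privacy, $d$ improves to $\sqrt{d\log 2K}$. We prove that the first bound is optimal up to a constant and the second up to a factor of $\sqrt{\log 2K}$. The lower bounds hold already for one-way marginals, where ordinary synthetic data costs only $1/\alpha$ in place of $1/\alpha^2$.

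## 1 Introduction

Private query release becomes more expensive as the dimension $d$ of the data grows. Liu, Vietri, Steinke, Ullman and Wu [LVSUW21] avoid this cost by reweighting a public dataset of $m$ records. The error of their algorithm, $\mathsf{PMW}^{\mathsf{Pub}}$, depends on $\log m$ instead of $d$. It also includes the *best mixture error*, which is the error of the best reweighting of the public records.

They point out that the public dataset may have been derived from private data. For example, a national release could be the public data for later releases about states and counties. Their analysis does not cover this case. It bounds the best mixture error when the public records come from a distribution close to the target in Rényi divergence, while a private synthetic dataset only promises to match the national answers. That promise is not enough: a synthetic dataset can answer every national query exactly and have best mixture error almost $1/2$ for half of the nation (Proposition 3.1).

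We therefore ask: *how many private records are needed to release one small dataset that can be reweighted to fit every large subpopulation?* The subpopulations are exponentially many and are not specified in advance. The question is also a statistical version of one in the conclusion of [LVSUW21], on finding small supports without public data.

**Our Contributions**

1. We define reusable supports and present $\mathsf{PMW}^{\mathsf{Supp}}$, which generates one for any finite query class. Under $\frac12\tilde\varepsilon^2$-concentrated privacy, $n$ private records give nearly the guarantee that [LVSUW21] prove for $\tilde\varepsilon n/\sqrt d$ real public records (Theorem 4.3).

2. We prove lower bounds for every algorithm that outputs a support of subexponential size (Section 5). For one-way marginals and small $\alpha$, the number of records is as follows. Under approximate privacy we also get matching bounds for constant $K$ and $\varepsilon$.

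   | Privacy | Accurate answers (known) | Reusable, upper bound | Reusable, lower bound |
   |---|---|---|---|
   | Pure | $O\big(\frac{d}{\varepsilon\alpha}\big)$ | $O\big(\frac{Kd\log d}{\varepsilon\alpha^2}\big)$ | $\Omega\big(\frac{Kd\log d}{\varepsilon\alpha^2}\big)$ |
   | Concentrated | $O\big(\frac{\sqrt{d\log d}}{\tilde\varepsilon\alpha}\big)$ | $O\big(\frac{K\sqrt{d\log 2K}\log d}{\tilde\varepsilon\alpha^2}\big)$ | $\Omega\big(\frac{K\sqrt d\log d}{\tilde\varepsilon\alpha^2}\big)$ |

3. We analyze a two-level release that uses no public data. With about $\sqrt d$ regions, each within bounded divergence of the nation, the number of records needed per region no longer has a factor $\sqrt d$ (Corollary 4.6).

### 1.1 Related Work

Bassily et al. [BCMNUW20] study query release with public samples from the private distribution. Liu et al. [LVSUW21] and Boedihardjo, Strohmer and Vershynin [BSV23] reweight samples from a nearby distribution. All three take that distribution as given. Neunhoeffer, Wu and Dwork [NWD21] and Fuentes et al. [FMFMS26] give practical methods that reweight a generated support to fit the dataset at hand. We know of no earlier bounds on the cost of a support that fits all subpopulations.

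For accuracy on the whole dataset, the worst-case cost is $O(\sqrt d\log|\mathcal Q|/(\tilde\varepsilon\alpha^2))$ by $\mathsf{MWEM}$ [HLM12], which is nearly optimal [BUV18]. Under pure privacy it is $O(d\log|\mathcal Q|/(\varepsilon\alpha^2))$ [Fit26, Zou26]. For constant $K$ we obtain reusability at these same rates.

Theorem 4.3 is a private form of the dense model theorem [GT08, RTTV08], and we use the minimax argument and threshold tests of [RTTV08]. Running $\mathsf{MWEM}$ on those tests would need $\widetilde O(K^2\sqrt d\log|\mathcal Q|/(\tilde\varepsilon\alpha^4))$ records. We instead control the tests up to a multiplicative factor, and apply the sampling argument behind margin bounds [SFBL98] separately at each quantile. Under approximate privacy, the relative-error mechanism of Ghazi et al. [GGKKKMS25] could supply this control, with extra factors polylogarithmic in $n$ and $1/\delta$.

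Our privacy analysis charges a record only for the selected tests that contain it, an idea from [GLMRT10, KMS21]. Ghazi et al. [GKKMS24] showed that subsampling makes such algorithms purely private, and Theorem 4.4(i) is an instance of their result. We add the analysis for concentrated privacy.

Our lower bounds follow [BUV18] in combining a reconstruction attack [DN03] with the hardness of estimating marginals. The new difficulty is that a support does not reveal the weights needed to answer any query. We handle this by decoding to a list, in the spirit of [BBCKS23].

## 2 Preliminaries

Let $\mathcal X=\{0,1\}^d$, and let $\mathcal Q$ be a finite class of queries $q:\mathcal X\to[0,1]$. We identify a dataset with its empirical distribution and write $q(\mu)$ for the mean of $q$ under $\mu$. The *one-way marginals* are the $d$ queries $x\mapsto x_j$. Logarithms are natural unless marked, and $C$ and all implied constants are absolute.

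**Definition 2.1 (Best mixture error [LVSUW21]).** For a distribution $\mu$ and a nonempty $S\subseteq\mathcal X$,
$$f_{\mu,\mathcal Q}(S)=\min_{\omega\in\Delta(S)}\max_{q\in\mathcal Q}|q(\mu)-q(\omega)|,$$
where $\Delta(S)$ is the set of distributions on $S$.

The Rényi divergence of order $a>1$ is $\mathrm D_a(\mu\|\nu)=\frac1{a-1}\log\sum_x\mu(x)^a\nu(x)^{1-a}$. The condition $\mathrm D_\infty(\mu\|\nu)\le\log K$ means that $\mu\le K\nu$ pointwise.

**Definition 2.2 (Reusable support).** A set $S$ is *$(K,\alpha)$-reusable* for $\nu$ if $f_{\mu,\mathcal Q}(S)\le\alpha$ for every distribution $\mu\le K\nu$. A *$(K,\alpha,m)$-generator* is an algorithm that, on every $\widetilde D\in\mathcal X^n$, outputs a nonempty set of size at most $m$ that is $(K,\alpha)$-reusable for $\widetilde D$ with probability at least $0.99$.

Every subset of at least $n/K$ records satisfies $\mu\le K\widetilde D$, whether or not it can be described by the attributes.

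**Definition 2.3 (Privacy).** Let $P,P'$ be the output laws of an algorithm on two datasets that differ in one record. The algorithm is *$(\varepsilon,\delta)$-DP* if always $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$, and *$\varepsilon$-DP* if $\delta=0$. It is *$\frac12\tilde\varepsilon^2$-CDP* [BS16] if always $\mathrm D_a(P\|P')\le\frac12\tilde\varepsilon^2a$ for all $a>1$.

We assume $\alpha,\varepsilon,\tilde\varepsilon\in(0,1]$ throughout. We use three facts from [BS16]. CDP parameters add under composition. Changing $g$ records multiplies the CDP parameter by at most $g^2$. For $\delta\le1/2$, taking $\tilde\varepsilon=\varepsilon/\sqrt{8\log(1/\delta)}$ gives $(\varepsilon,\delta)$-DP.

## 3 Generating a Reusable Support

We first explain why $\mathsf{MWEM}$ does not solve the problem, and then describe $\mathsf{PMW}^{\mathsf{Supp}}$.

### 3.1 $\mathsf{MWEM}$

$\mathsf{MWEM}$ repeatedly selects a badly answered query, measures it, and makes a multiplicative update. It sees the data only through the answers to $\mathcal Q$, and this alone rules out reusability.

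**Proposition 3.1.** Let $\mathcal Q$ be the one-way marginals. Let $\widetilde D$ consist of $n/2$ copies of a uniformly random $z\in\mathcal X$ and $n/2$ copies of its complement. Suppose the law of an output $S$, with $|S|\le m$, depends only on the answers $q(\widetilde D)$. Then with probability at least $1-\beta$, the point mass $\mu$ at $z$ has
$$f_{\mu,\mathcal Q}(S)\ge\tfrac12-\sqrt{\log(m/\beta)/(2d)}.$$

*Proof.* All answers equal $1/2$, so $S$ is independent of $z$. The average error of a mixture $\omega$ over the $d$ queries is $\mathbb E_{x\sim\omega}\|x-z\|_1/d$, which is at least $\min_{x\in S}\|x-z\|_1/d$. Apply Hoeffding's inequality and a union bound over $S$. ∎

### 3.2 $\mathsf{PMW}^{\mathsf{Supp}}$

Algorithm 1 changes $\mathsf{MWEM}$ in three ways.

**Threshold tests.** Let $\mathcal Q^\pm=\{q,1-q:q\in\mathcal Q\}$. A *test of length $s$*, for $1\le s\le n$, is a set
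$$F=\{x:q_1(x)+\dots+q_s(x)\ge j\},\qquad q_i\in\mathcal Q^\pm,\quad j\in\{1,\dots,s\}.$$
We treat different descriptions as different tests, and give each the weight $\pi(F)=(8|\mathcal Q|)^{-s}$. These weights total at most $\sum_s s4^{-s}<1/2$. We add an empty test with the remaining weight, so that $\pi$ is a distribution.

**One-sided updates.** The algorithm only corrects tests on which its current distribution has far too little mass. It can therefore take large steps, and it needs no measurements.

**Counters and subsampling.** The algorithm stops once some point of $\mathcal X$ lies in $B$ selected tests. Together with subsampling, this makes the privacy cost depend on $B$ and not on the number of rounds.

> **Algorithm 1: $\mathsf{PMW}^{\mathsf{Supp}}$**
>
> **Input:** Private dataset $\widetilde D\in\mathcal X^n$, query class $\mathcal Q$, output size $m$, step size $\Lambda\ge2$, and rate $0<\theta\le1/(2\sqrt B)$, where $d_\Lambda=\lceil d/\log_2\Lambda\rceil$ and $B=4d_\Lambda$.
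>
> Set $N=\theta n$, $T=\lceil Nd_\Lambda\rceil$, $\varepsilon_0=\max\{2\theta,1/B\}$, $r=\theta/\varepsilon_0$, and $c_0\equiv0$.
>
> Form a multiset $R$ by keeping each record independently with probability $r$.
>
> **For** $t=1$ **to** $T$:
>
> 1. Let $A_{t-1}$ be the distribution on $\mathcal X$ with $A_{t-1}(x)\propto\Lambda^{c_{t-1}(x)}$.
> 2. **Sample** a test $F_t$ with $\Pr[F_t=F]\propto\pi(F)e^{u_t(F)}$, where $u_t(F)=\varepsilon_0|R\cap F|-4\Lambda N A_{t-1}(F)$.
> 3. **Update** $c_t=c_{t-1}+\mathbf 1_{F_t}$. If $\max_xc_t(x)=B$, leave the loop.
>
> Let $A$ be the average of $A_{t-1}$ over the rounds that were run.
>
> **Output:** $\widehat D\sim A^m$ and its support $\widehat{\mathcal X}$.

Here $|R\cap F|$ counts multiplicity. The parameters satisfy $r\le1/2$ and $1/B\le\varepsilon_0\le1/\sqrt B$.

## 4 Theoretical Analysis

For accuracy, we let the private records be independent, and let $\nu$ be the average of their laws. This covers an i.i.d. sample from $\nu$, a pooled sample from several regions, and a fixed dataset $\widetilde D=\nu$. For $\beta\in(0,1)$ put
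$$\eta=\frac{\log(32|\mathcal Q|/\beta)}{\min\{\theta n,\;m/\Lambda\}}.$$

The first step, proved in Appendix A.1, shows that the output covers every test that is heavy under $\nu$.

**Lemma 4.1.** With probability at least $1-\beta$, for every $s\le n$ and every test $F$ of length $s$,
$$\nu(F)\le16\Lambda\,\widehat D(F)+28s\eta.\tag{1}$$

Next we pass from tests to the convex hull $\mathcal H$ of $\mathcal Q^\pm$. For $h\in\mathcal H$ and a distribution $P$, define the upper quantile
$$h_P(p)=\min\{y\ge0:P(h>y)\le p\}\in[0,1].$$

**Proposition 4.2.** If (1) holds, then for all $h\in\mathcal H$ and $p\in(0,1)$,
$$h_\nu(p)\le h_{\widehat D}\Big(\frac p{128\Lambda}\Big)+\gamma(p),\qquad\gamma(p)=\min\Big\{1,\;80\sqrt{\frac{\eta\log(\Lambda/p)}p}\Big\}.$$

*Proof.* Let $s=\lfloor p/(112\eta)\rfloor\le n$. If $s=0$, then $\gamma(p)=1$ and there is nothing to prove. Otherwise put
$$p'=\frac p{128\Lambda},\qquad y=h_{\widehat D}(p'),\qquad\tau=\sqrt{\frac{\log(1/p')}{2s}}.$$
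Write $h$ as the mean of a random query from $\mathcal Q^\pm$, and draw independent copies $q_1,\dots,q_s$. Let
$$F=\Big\{x:\sum_iq_i(x)\ge\lceil s(y+\tau)\rceil\Big\}.$$
This set is a test of length $s$ or is empty, so it satisfies (1).

By Hoeffding's inequality, a point with $h(x)\le y$ lies in $F$ with probability at most $p'$. Since $\widehat D(h>y)\le p'$, we get $\mathbb E\,\widehat D(F)\le2p'$. A point with $h(x)>y+2\tau+1/s$ lies in $F$ with probability at least $1-p'\ge1/2$. Taking expectations in (1),
$$\tfrac12\,\nu(h>y+2\tau+1/s)\le32\Lambda p'+28s\eta\le p/2.$$
Hence $h_\nu(p)\le y+2\tau+1/s$. To finish, use $s\ge p/(224\eta)$, $\log(1/p')\le8\log(\Lambda/p)$ and $1/s\le1/\sqrt s$. ∎

The error $\gamma(p)$ grows as $p\to0$, but slowly enough that its average over $(0,1/K)$ has the same order as its value at $1/K$. This gives our main accuracy result.

**Theorem 4.3.** With probability at least $1-\beta$, the output of Algorithm 1 has both of the following properties.

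(i) For every $K\ge1$ and every distribution $\mu\le K\nu$, there is a distribution $\omega\le128\Lambda K\,\widehat D$ with
$$f_{\mu,\mathcal Q}(\widehat{\mathcal X})\le\max_{q\in\mathcal Q}|q(\mu)-q(\omega)|=O\Big(\sqrt{K\log(\Lambda K)\,\eta}\Big).$$

(ii) If $\eta\le1$, every distribution $\mu$ satisfies $f_{\mu,\mathcal Q}(\widehat{\mathcal X})=O\big(\sqrt{e^{\mathrm D_2(\mu\|\nu)}\eta}\,\log(\Lambda/\eta)\big)$.

*Proof.* Assume (1). Among distributions below $KP$, the mean of $h$ is maximized by keeping the top $1/K$ of the mass of $P$. The maximum is $K\int_0^{1/K}h_P(p)\,dp$.

Let $\mathcal W$ be the set of distributions $\omega\le128\Lambda K\widehat D$. Integrating Proposition 4.2 over $(0,1/K)$ gives, for every $h\in\mathcal H$,
$$h(\mu)-\max_{\omega\in\mathcal W}h(\omega)\le K\int_0^{1/K}\gamma(p)\,dp\le80\sqrt{K\eta}\int_0^1\sqrt{\frac{\log(\Lambda K/v)}v}\,dv=O\Big(\sqrt{K\log(\Lambda K)\,\eta}\Big).$$
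Both $\mathcal H$ and $\mathcal W$ are convex and compact. By the minimax theorem,
$$\min_{\omega\in\mathcal W}\max_{q\in\mathcal Q}|q(\mu)-q(\omega)|=\max_{h\in\mathcal H}\Big(h(\mu)-\max_{\omega\in\mathcal W}h(\omega)\Big),\tag{2}$$
which proves (i).

For (ii), let $y=\max_{x\in\widehat{\mathcal X}}h(x)$. Proposition 4.2 gives $h_\nu(p)\le y+\gamma(p)$, so
$$\mathbb E_\nu(h-y)_+^2\le\int_0^1\gamma(p)^2\,dp\le\eta+6400\,\eta\int_\eta^1\frac{\log(\Lambda/p)}p\,dp=O\big(\eta\log^2(\Lambda/\eta)\big).$$
By Cauchy–Schwarz, $h(\mu)-y\le\big(e^{\mathrm D_2(\mu\|\nu)}\,\mathbb E_\nu(h-y)_+^2\big)^{1/2}$. Now apply (2) with $\mathcal W=\Delta(\widehat{\mathcal X})$. ∎

### 4.1 Privacy Analysis

The following guarantee holds for all inputs and is proved in Appendix A.2.

**Theorem 4.4.** There is an absolute constant $C\ge2$ such that Algorithm 1 is

(i) $\varepsilon$-DP when $\theta=\varepsilon/(4B)$, and

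(ii) $\frac12\tilde\varepsilon^2$-CDP when $\theta=\tilde\varepsilon/(C\sqrt B)$.

For comparison, $m'$ real samples from $\nu$ have best mixture error $O(\sqrt{K\log(2|\mathcal Q|/\beta)/m'})$ for a fixed $\mu\le K\nu$, by [LVSUW21, Proposition 4.3]. Take $\Lambda=2$ and $m\ge2\theta n$ under CDP. Then Theorem 4.3(i) gives this bound with $m'=\tilde\varepsilon n/\sqrt d$, up to a factor $O(\sqrt{\log2K})$, for all $\mu$ and $K$ at once.

### 4.2 Sample Complexity and Hierarchical Release

When $K$ is known, a larger step size is better.

**Corollary 4.5.** For every $\mathcal Q$ and $K\ge1$ there is a $(K,\alpha,m)$-generator with $m=O(K^2\log(2K)\log(2|\mathcal Q|)/\alpha^2)$, provided that
$$n\ge\frac{CK\log(2|\mathcal Q|)}{\alpha^2}\cdot\begin{cases}d/\varepsilon&\text{for }\varepsilon\text{-DP},\\ \sqrt{d\log 2K}/\tilde\varepsilon&\text{for }\tfrac12\tilde\varepsilon^2\text{-CDP},\\ \sqrt{d\log(2K)\log(1/\delta)}/\varepsilon&\text{for }(\varepsilon,\delta)\text{-DP with }\delta\le\tfrac12.\end{cases}$$

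*Proof.* If $2K>2^d$, output $\mathcal X$. Otherwise take $\Lambda=2K$ and $\beta=0.01$, so that $B\le8d/\log_2(2K)$. By Theorem 4.3(i), it suffices that $\theta n$ and $m/\Lambda$ both exceed a constant times $K\log(2K)\log(2|\mathcal Q|)/\alpha^2$. Substitute $\theta$ from Theorem 4.4. The third case follows from the second. ∎

We now return to the nation and its regions. By [LVSUW21, Theorems 4.4 and 4.5], $\mathsf{PMW}^{\mathsf{Pub}}$ is $\frac12\tilde\varepsilon^2$-CDP. On a private dataset $D$ of size $n_0$ and a public dataset of size $m\ge2$ with support $\widehat{\mathcal X}$, with probability $0.99$ its maximum error is
$$O\Big(\sqrt{\log(2|\mathcal Q|)\sqrt{\log m}/(\tilde\varepsilon n_0)}+f_{D,\mathcal Q}(\widehat{\mathcal X})\Big).\tag{3}$$

**Corollary 4.6.** Suppose each of $G$ regions has an independent dataset $D_i\sim\mu_i^{n_0}$, where $\mu_i\le K\cdot\frac1G\sum_j\mu_j$. Let $m$ be as in Corollary 4.5, and suppose
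$$n_0\ge\frac{C\log(2|\mathcal Q|)}{\tilde\varepsilon\alpha^2}\Big(\frac{K\sqrt{d\log2K}}G+\sqrt{\log m}\Big).$$
Then a $\frac12\tilde\varepsilon^2$-CDP algorithm releases synthetic data for all regions such that each region has maximum error $O(\alpha)$ with probability at least $0.9$.

*Proof.* Run the generator of Corollary 4.5 on the pooled data. Then run $\mathsf{PMW}^{\mathsf{Pub}}$ in each region with its output as the public data. Use parameter $\tilde\varepsilon/\sqrt2$ in every run. Each record enters two runs, so privacy follows by composition. Theorem 4.3 applies with $\nu=\frac1G\sum_j\mu_j$ and gives $f_{\mu_i,\mathcal Q}(\widehat{\mathcal X})\le\alpha$. By Hoeffding's inequality, $\max_q|q(D_i)-q(\mu_i)|\le\alpha$ with probability $0.99$. Hence $f_{D_i,\mathcal Q}(\widehat{\mathcal X})\le2\alpha$, and (3) applies. ∎

Running $\mathsf{MWEM}$ separately in each region would put $\sqrt d$ in place of the bracket. Here $\log m=O(\log(2K/\alpha)+\log\log(8|\mathcal Q|))$.

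*Running time.* If tests are limited to length $s_0$, the proof of Proposition 4.2 adds $O(\sqrt{\log(\Lambda/p)/s_0})$ to $\gamma(p)$. Thus $s_0=O(\log(2K)/\alpha^2)$ suffices for Corollary 4.5. The running time is then $2^d(2|\mathcal Q|)^{O(s_0)}\,\mathrm{poly}(n,m,d)$.

## 5 Lower Bounds

In this section $\mathcal Q$ is the class of one-way marginals, $\alpha\le10^{-5}$, $2\le K\le n$, and $d$ exceeds a sufficiently large absolute constant. Some limit on $m$ is necessary, since $\mathcal X$ itself is reusable.

**Theorem 5.1.** Let $\log m\le\alpha^2d^{0.9}$. Every $(K,\alpha,m)$-generator has
$$n=\Omega\Big(\frac{Kd\log d}{\varepsilon\alpha^2}\Big)\ \text{ if it is }\varepsilon\text{-DP},\qquad n=\Omega\Big(\frac{K\sqrt d\log d}{\tilde\varepsilon\alpha^2}\Big)\ \text{ if it is }\tfrac12\tilde\varepsilon^2\text{-CDP}.$$

The same bounds hold for every class containing the one-way marginals. For such classes of size $d^{O(1)}$, they match Corollary 4.5 up to a constant under pure privacy and up to $O(\sqrt{\log 2K})$ under CDP. The supports in that corollary meet the size limit when, for example, $\alpha\ge d^{-0.4}$ and $K\le\exp(d^{0.09})$.

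The proof shows that a reusable support nearly determines the means of about $\alpha^{-2}\log d$ disjoint blocks of records. Let
$$b_0=\lfloor\tfrac1{20}\log_2d\rfloor,\qquad w_0=\lfloor(10^5\alpha)^{-2}\rfloor.$$
Call a pair of positive integers $(b,w)$ *admissible* if $b\le b_0$, $w\le w_0$ and $k:=bw\le n/K$. Put $g=\lfloor n/(Kk)\rfloor$. A *block dataset* consists of $k$ blocks of $g$ records, padded with $n-kg$ all-zero records. Its *mean matrix* $z\in\{0,\frac1g,\dots,1\}^{k\times d}$ has the block means as rows $z_1,\dots,z_k$. We write $\|z\|_1$ for the entrywise norm.

**Lemma 5.2.** Fix an admissible pair. To every set $S$ with $1\le|S|\le m$ one can assign a nonempty list $\mathcal L(S)$ of mean matrices with
$$\log|\mathcal L(S)|=O\big(k\,d^{0.05}\log d\cdot\alpha^{-2}\log m\big)$$
such that the following holds. If $S$ is $(K,\alpha)$-reusable for a block dataset with mean matrix $z$, then some $z'\in\mathcal L(S)$ has $\|z-z'\|_1\le kd/100$.

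The lemma is proved in Appendix A.3.

*Proof of Theorem 5.1.* Fix an admissible pair. Draw $z\in\{0,1\}^{k\times d}$ uniformly, let block $i$ hold $g$ copies of $z_i$, and let $S$ be the generator's output.

For large $d$, every list has size at most $e^{kd/10}$. For fixed $z'\in[0,1]^{k\times d}$, the variables $|z_{ij}-z'_{ij}|$ are independent with mean $1/2$. Hoeffding's inequality gives
$$\Pr[\|z-z'\|_1\le kd/100]\le e^{-0.48kd}.$$
So a set chosen independently of $z$ is reusable with probability at most $e^{-kd/3}$, whereas $S$ is reusable with probability at least $0.99$. Applying data processing to this event, the mutual information satisfies
$$I(z;S)\ge0.99\,kd/3-\log2\ge kd/4.$$

The rows of $z$ are independent, so $I(z;S)\le\sum_iI(z_i;S\mid z_{-i})$. By convexity, each term is at most the largest KL divergence between the outputs on two datasets that differ in $g$ records. By group privacy this is at most $g\varepsilon$ under pure privacy and $\frac12g^2\tilde\varepsilon^2$ under CDP. Thus every admissible pair has
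$$g\ge d/(4\varepsilon)\qquad\text{or}\qquad g\ge\sqrt{d/2}\,/\,\tilde\varepsilon,$$
respectively. In particular $g\ge2$.

The pair $(1,1)$ is admissible, and increasing $b$ or $w$ by one at most doubles $k$. Since $g\ge2$ at each step, induction shows that $(b_0,w_0)$ is admissible. For this pair $n\ge Kb_0w_0\,g$, which is the claim. ∎

For approximate privacy we reduce from mean estimation. The proof is in Appendix A.4.

**Theorem 5.3.** Let $\log m\le\alpha^2d^{0.4}$ and $n\ge10^4K$. Let $g_0\ge d^{0.49}/\varepsilon$ be an integer such that no $(2\varepsilon,\delta)$-DP algorithm estimates the mean of every dataset in $\mathcal X^{g_0}$ with expected $\ell_1$ error at most $d/20$. Then every $(\varepsilon,\delta)$-DP $(K,\alpha,m)$-generator has $n=\Omega(Kg_0\log d/\alpha^2)$.

For $\varepsilon=1/2$, Steinke and Ullman [SU15, Theorem 3.1] show that such estimation is impossible for some $g_0=\Theta(\sqrt{d\log(1/\delta)})$, provided $2^{-\Omega(g_0)}\le\delta\le g_0^{-1-\Omega(1)}$. In that range, the third bound of Corollary 4.5 is also optimal up to $O(\sqrt{\log2K})$.

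## 6 Conclusion and Discussion

A private release can serve as public data for all large subpopulations, provided it is generated for that purpose. For constant $K$, this costs no more than query release for a worst-case class of the same size. The one-way marginals already incur that full cost.

Two questions remain open. The first is the factor $\sqrt{\log2K}$ between our bounds under concentrated and approximate privacy. The second is computational. Algorithm 1 takes time exponential in $d$, as $\mathsf{MWEM}$ does, and also searches a large family of tests. We have not evaluated it empirically, and we do not know whether our bounds can be attained in polynomial time, even for one-way marginals.

## A Appendix

### A.1 Proof of Lemma 4.1

Let $\kappa=\log(4/\beta)\ge1$ and $\ell(F)=\log(1/\pi(F))$. We may assume $\eta\le1/28$, so $N\ge28\kappa$. Let $T'\le T$ be the number of rounds run, and let $Z_t=\sum_F\pi(F)e^{u_t(F)}$.

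**Four events.** Each of the following fails with probability at most $\beta/4$.

(a) $\varepsilon_0|R|\le2N$.

(b) $\sum_{t\le T'}\log Z_t\le\sum_{t\le T'}u_t(F_t)+N$.

(c) $N\nu(F)/2\le\varepsilon_0|R\cap F|+\ell(F)+\kappa$ for all tests $F$.

(d) $mA(F)/2\le m\widehat D(F)+\ell(F)+\kappa$ for all tests $F$.

Event (a) says $|R|\le2rn$. By a Chernoff bound it fails with probability at most $e^{-rn/3}\le e^{-N/3}$.

For (b), given $R$ and the earlier rounds, $Z_te^{-u_t(F_t)}$ has mean $\sum_F\pi(F)=1$. So the product of these factors up to the bounded stopping time $T'$ has mean $1$. By Markov's inequality, (b) fails with probability at most $e^{-N}$.

For (c), independence of the records and $1-e^{-\varepsilon_0}\ge\varepsilon_0/2$ give $\mathbb E\,e^{-\varepsilon_0|R\cap F|}\le e^{-N\nu(F)/2}$. The inequality for $F$ therefore fails with probability at most $\pi(F)e^{-\kappa}$, and we sum over $F$. Event (d) is handled in the same way, conditionally on $A$.

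Assume all four events from now on.

**The potential.** Let $\Phi_t=\sum_x\Lambda^{c_t(x)}$ and $c^*=\max_xc_{T'}(x)$. Since $\Lambda-1\le\Lambda\log\Lambda$,
$$\Phi_t/\Phi_{t-1}=1+(\Lambda-1)A_{t-1}(F_t)\le\Lambda^{\Lambda A_{t-1}(F_t)}.$$
Also $\Phi_0\le\Lambda^{d_\Lambda}$ and $\Phi_{T'}\ge\Lambda^{c^*}$. Hence
$$\Lambda\sum_{t\le T'}A_{t-1}(F_t)\ge c^*-d_\Lambda.$$
By (a),
$$\varepsilon_0\sum_{t\le T'}|R\cap F_t|=\varepsilon_0\sum_{x\in R}c_{T'}(x)\le2Nc^*.$$
Substituting both bounds into (b),
$$\sum_{t\le T'}\log Z_t\le2Nc^*-4N(c^*-d_\Lambda)+N\le N(5d_\Lambda-2c^*).\tag{4}$$

**The loop does not stop early.** The empty test gives $Z_t\ge1/2$, and $T\le2Nd_\Lambda$. So the left side of (4) is at least $-2Nd_\Lambda$. This forces $c^*\le3.5\,d_\Lambda<B$, and therefore $T'=T$.

**Averaging.** Every test satisfies $\log Z_t\ge u_t(F)-\ell(F)$. By (4), the average of $\log Z_t$ is at most $5$. Thus
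$$\varepsilon_0|R\cap F|\le4\Lambda NA(F)+\ell(F)+5.$$
Combining this with (c) and then (d),
$$\nu(F)\le8\Lambda A(F)+\frac{4\ell(F)+2\kappa+10}N\le16\Lambda\widehat D(F)+\Big(\frac{16\Lambda}m+\frac{12}N\Big)(\ell(F)+\kappa).$$
A test of length $s$ has $\ell(F)+\kappa\le s\log(32|\mathcal Q|/\beta)$, which gives (1). ∎

### A.2 Proof of Theorem 4.4

The output is a post-processing of the transcript $(F_1,\dots,F_{T'})$. Consider two datasets that differ in one record, with values $x$ and $x'$. Condition on the subsample $R_0$ of the other $n-1$ records. It suffices to prove the guarantees for each $R_0$, because pointwise ratio bounds survive mixing and $\sum P^aP'^{1-a}$ is jointly convex.

**The likelihood ratio.** Let $P$ be the law of the transcript when $R=R_0$, with all parameters unchanged. All probabilities below are under $P$. Let $L_x$ be the density, relative to $P$, of the law when $R=R_0\cup\{x\}$. The two laws we must compare have densities $M_x$ and $M_{x'}$, where
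$$M_x=1-r+rL_x.$$

Put $Y_t=\mathbf 1[x\in F_t]$ and $p_t=\Pr[Y_t=1\mid F_1,\dots,F_{t-1}]$. Summing over the rounds that were run, let $Y=\sum Y_t$, $V=\sum p_t$ and $W=Y-V$. The stopping rule ensures $W\le Y\le B$. Adding $x$ multiplies the weight of each test containing it by $e^{\varepsilon_0}$, so
$$L_x=\prod_{t\le T'}\frac{e^{\varepsilon_0Y_t}}{1+(e^{\varepsilon_0}-1)p_t}.$$
Since $\varepsilon_0p\le\log(1+(e^{\varepsilon_0}-1)p)\le(\varepsilon_0+\varepsilon_0^2)p$ for $p\in[0,1]$,
$$\varepsilon_0W-\varepsilon_0^2V\le\log L_x\le\varepsilon_0W.\tag{5}$$

**Part (i).** Here $\varepsilon_0=1/B$ and $r=\varepsilon/4$. By (5), $0\le L_x\le e$, so $1-r\le M_x\le1+2r$. The same holds for $x'$. Hence $M_x/M_{x'}\le e^{4r}=e^\varepsilon$.

**Part (ii).** For $v\ge-1/2$, the conditional mean of $(1+v)^{Y_t}e^{-vp_t}$ is at most $1$. So $\mathbb E\,(1+v)^Ye^{-vV}\le1$. Using $\log(1+v)\ge v-v^2$ and $Y\le B$, we get $\mathbb E\,e^{vW}\le e^{v^2B}$.

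Let $U=\min\{|W|,B\}$. Choosing $v=\pm u/(2B)$ for $0\le u\le B$ gives
$$\Pr[U\ge u]\le2e^{-u^2/(4B)},\tag{6}$$
and this holds trivially for $u>B$. We claim that $\xi=\log M_x$ satisfies
$$|\xi|\le2\theta\,(U+2\sqrt B).\tag{7}$$

Suppose first that $L_x\ge1$. If $r=1/2$, then $\xi\le\log L_x=2r\log L_x$. If $r<1/2$, then $\varepsilon_0=1/B$ and $L_x\le e$, so $\xi\le r(L_x-1)\le2r\log L_x$. In both cases (5) gives $0\le\xi\le2\theta U$.

Suppose next that $L_x<1$. Since $r\le1/2$,
$$|\xi|\le2r(1-L_x)\le2r\min\{1,\log(1/L_x)\}.$$
If $U=B$, this is at most $2r\le2r\varepsilon_0B=2\theta U$. Otherwise $|W|=U$ and $V\le2B$, so (5) gives
$$\log(1/L_x)\le\varepsilon_0U+2\varepsilon_0^2B\le\varepsilon_0(U+2\sqrt B).$$
This proves (7).

By (6) and (7), $\xi$ has subgaussian norm $O(\theta\sqrt B)$. Hence, for some $\sigma^2=O(\theta^2B)$ and all real $\lambda$,
$$\mathbb E\,e^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2\sigma^2}$$
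[Ver18, Proposition 2.5.2 and Lemma 2.6.8]. Since $\mathbb E\,e^\xi=1$, the case $\lambda=1$ and Jensen's inequality give $-\sigma^2\le\mathbb E\xi\le0$. Thus $\mathbb E\,M_x^\lambda\le e^{2\lambda^2\sigma^2}$ for $|\lambda|\ge1$, and likewise for $x'$.

For $a\ge2$, Cauchy–Schwarz now gives
$$\mathbb E\,M_x^aM_{x'}^{1-a}\le\big(\mathbb E\,M_x^{2a}\big)^{1/2}\big(\mathbb E\,M_{x'}^{2-2a}\big)^{1/2}\le e^{8a^2\sigma^2}.$$
So the Rényi divergence of order $a\ge2$ is at most $16a\sigma^2$. By monotonicity in the order, it is at most $32a\sigma^2$ for every $a>1$. For $\theta=\tilde\varepsilon/(C\sqrt B)$ with $C$ large enough, this is at most $\frac12\tilde\varepsilon^2a$. ∎

### A.3 Proof of Lemma 5.2

**A small family of subsets.** We first construct a family $\mathcal I$ of $O(2^bw)$ subsets of $\{1,\dots,k\}$ such that
$$\max_{I\in\mathcal I}\Big|\sum_{i\in I}v_i\Big|\ge\frac{\|v\|_1}{64\sqrt w}\qquad\text{for all }v\in\mathbb R^k.\tag{8}$$

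Let $\sigma$ be uniform on $\{\pm1\}^w$ and let $y\in\mathbb R^w$. We have $\mathbb E\langle\sigma,y\rangle^4\le3\|y\|_2^4$, so the Paley–Zygmund inequality and symmetry give
$$\Pr[\langle\sigma,y\rangle\ge\|y\|_2/2]\ge3/32.$$
These events are halfspaces, which have VC dimension at most $w+1$. By uniform convergence [Ver18, Theorem 8.3.23], some multiset $\Sigma$ of $O(w)$ sign vectors gives each of them frequency at least $1/16$. So for every $y$, the average of $|\langle\sigma,y\rangle|$ over $\Sigma$ is at least $\|y\|_2/32\ge\|y\|_1/(32\sqrt w)$.

Split $v$ into $b$ pieces $v^{(1)},\dots,v^{(b)}$ of length $w$. By averaging, some $\sigma\in\Sigma$ has
$$\sum_l|\langle\sigma,v^{(l)}\rangle|\ge\frac{\|v\|_1}{32\sqrt w}.$$
The left side is the inner product of $v$ with one of the $2^b$ vectors $(\pm\sigma,\dots,\pm\sigma)$. Let $\mathcal I$ consist of the sets of positive coordinates of all such vectors, for $\sigma\in\Sigma$. This family is closed under complement, and each inner product equals $\sum_{i\in I}v_i-\sum_{i\notin I}v_i$. This proves (8).

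**The list.** Let $s=\lceil\alpha^{-2}\log4d\rceil$. A *description* chooses, for each $I\in\mathcal I$, a sequence of $s$ points of $S$. Write $y_I$ for their average. A mean matrix $z$ is *consistent* with the description if
$$\Big\|y_I-\frac1{2k}\sum_{i\in I}z_i\Big\|_\infty\le2\alpha\qquad\text{for all }I\in\mathcal I.$$
For each description, put one consistent mean matrix in $\mathcal L(S)$, or the zero matrix if there is none. Then $\log|\mathcal L(S)|\le s|\mathcal I|\log m$. This is the stated bound, since $2^b\le d^{0.05}$ and $w\le k$.

**Correctness.** Suppose $S$ is reusable for a block dataset $\widetilde D$ with mean matrix $z$. For $I\in\mathcal I$, let $\mu_I$ give mass $1/(2kg)$ to each record in the blocks indexed by $I$, and spread the remaining mass evenly over the padding. Since $n/(2K)\le kg\le n/2$, every record receives mass at most $K/n$. So $\mu_I\le K\widetilde D$.

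The mean of $\mu_I$ is $\frac1{2k}\sum_{i\in I}z_i$, and some mixture on $S$ matches it to within $\alpha$ in every coordinate. By Hoeffding's inequality, the average of $s$ draws from that mixture matches it to within $2\alpha$ with probability at least $1-2de^{-2s\alpha^2}>0$. Hence $z$ is consistent with some description.

Let $z'$ be the matrix listed for that description. Each column $v$ of $z-z'$ has $|\sum_{i\in I}v_i|\le8k\alpha$ for all $I\in\mathcal I$. By (8),
$$\|v\|_1\le512\,\alpha\sqrt w\,k\le k/100.$$
Summing over the $d$ columns completes the proof. ∎

### A.4 Proof of Theorem 5.3

We claim that no admissible pair has $10^4\le g\le g_0$. Suppose one does.

Given $k$ datasets of $g_0$ records each, let $\bar z$ be the matrix of their means. We estimate $\bar z$ in three steps.

1. Form a block dataset by drawing $g$ records without replacement from each of the $k$ datasets.
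2. Run the generator on it to obtain $S$.
3. Select $z'\in\mathcal L(S)$ by the $\varepsilon$-DP exponential mechanism with loss $\|z'-\bar z\|_1/(kd)$. This loss has sensitivity $1/(kg_0)$.

The procedure is $(2\varepsilon,\delta)$-DP by composition. Its expected loss is at most the sum of four terms.

- Subsampling contributes at most $1/(2\sqrt g)\le0.005$.
- Failure of the generator contributes at most $0.01$.
- The approximation in Lemma 5.2 contributes at most $0.01$.
- The exponential mechanism contributes at most $2\max_S\log|\mathcal L(S)|/(\varepsilon kg_0)=O(d^{-0.04}\log d)$, which is below $0.01$ for large $d$.

The total is less than $1/20$.

Now let $\mathcal P$ be any distribution on $\mathcal X^{g_0}$. Given one dataset, place it at a uniformly random position among $k-1$ independent draws from $\mathcal P$. Run the procedure and output the corresponding row of $z'$. This algorithm is $(2\varepsilon,\delta)$-DP, and its expected $\ell_1$ error on an input drawn from $\mathcal P$ is at most $d/20$.

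The $(2\varepsilon,\delta)$-DP algorithms from $\mathcal X^{g_0}$ to the finite set $\{0,\frac1g,\dots,1\}^d$ form a compact convex set. By the minimax theorem, one of them has expected error at most $d/20$ on every input. This contradicts the choice of $g_0$ and proves the claim.

The pair $(1,1)$ is admissible and has $g\ge10^4$. By the claim, any admissible pair with $g\ge10^4$ has $g>g_0\ge2\cdot10^4$. Increasing $b$ or $w$ by one, within the limits $b_0$ and $w_0$, therefore gives another admissible pair with $g\ge10^4$. By induction, $(b_0,w_0)$ is admissible and has $g>g_0$. Hence $n\ge Kb_0w_0\,g_0=\Omega(Kg_0\log d/\alpha^2)$. ∎
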